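# Exact Aggregation Is No Panacea: The Stability Boundary of Model Update Decomposition in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation-Aware Decomposition (AAD) lets a server average compressed model updates without error. We ask whether the resulting algorithm is as stable as FedAvg, and show that it is not. It can diverge for every server learning rate, even when all clients have strongly convex quadratic losses with the same minimizer. We then locate the boundary. Suppose that each round solves the local problems over a random fraction $p$ of the directions, and that the losses have condition number $\kappa$. If $(1-p)(\kappa+1)^2<8\kappa$, an explicit server learning rate makes every isotropic linear decomposition stable on all smooth strongly convex losses. If the inequality is reversed, low-rank, block-wise Kronecker and frozen-factor decompositions can all diverge. At 32-fold compression the boundary is $\kappa\approx6.09$. We also determine the critical proximal weight that restores stability, and the boundary for finitely many local steps on large layers with quadratic losses.

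## 1. Introduction

In federated learning (FL), clients train a shared model on their own data and a server averages their updates (McMahan et al., 2017). Local training reduces the number of messages, and compression reduces their size. Practical systems use both.

Li et al. (2025) combine the two in FedMUD. Clients freeze the current weights and train a factorized update, which is merged and reinitialized every round. Since the product of averaged factors differs from the average of the products, they introduce AAD, the parameterization $U\tilde V^\top+\tilde UV^\top$ with frozen random factors $\tilde U,\tilde V$. Their most accurate variant applies AAD within a Block-wise Kronecker Decomposition (BKD). Their convergence theorem covers neither technique.

AAD removes the aggregation error, so one might expect it to behave like a slower FedAvg. A basic test is the case in which all clients have the same minimizer. There FedAvg converges on strongly convex losses however long the clients train. We study three questions suggested by this test.

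*First, does exact aggregation preserve stability?* It does not. Four parameters and two clients suffice to make the expected iterate of a frozen-factor scheme grow like $(9/7)^t$ on a problem that FedAvg solves in one round.

*Second, how much compression is safe?* The answer depends only on
$$\Theta=(1-p)\frac{(\kappa+1)^2}{4\kappa},\tag{1}$$
and the boundary is $\Theta=2$. No isotropic decomposition and no non-quadratic loss makes it worse, and BKD with AAD attains it on quadratics.

*Third, do the usual remedies work?* Beyond the boundary, no reduction of the server learning rate helps. A FedProx term helps only above a critical weight of about $(1-p)L\sqrt\kappa/4$, where $L$ is the smoothness constant. Shorter local training moves the boundary, but two local steps can already diverge.

Our contributions are the following:

- We prove a dimension-free convergence theorem for all isotropic linear decompositions and all smooth strongly convex losses, without assuming bounded gradients (Theorem 1).
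- We prove a matching divergence theorem for the three linear variants of FedMUD (Theorem 2). The two theorems determine the worst-case boundary jointly in compression, conditioning and proximal weight.
- We determine the boundary for AAD with any fixed number of local gradient steps, for quadratic losses and large square layers (Theorem 3).

## 2. Preliminaries

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and minimizers $w_i^*$. The minimizer of $\frac1N\sum_if_i$ is $w^*$. Weight matrices are treated as vectors with the Frobenius inner product.

In round $t$, a shared seed determines a subspace $\mathcal S^t$ of admissible updates. The round computes
$$y_i^t=\arg\min_{y\in\mathcal S^t}\Big\{f_i(w^t-y)+\frac\lambda2\|y\|^2\Big\},\qquad w^{t+1}=w^t-\frac\eta N\sum_{i=1}^Ny_i^t.\tag{2}$$
Here $\eta>0$ is the server learning rate and $\lambda\ge0$ is the FedProx weight (Li et al., 2020). With $\eta=1$ and $\lambda=0$, this is FedMUD with a linear decomposition, reset interval one, and local training run to completion. Finite local training is treated in Theorem 3.

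## 3. Methodology

### 3.1. Decompositions as Random Subspaces

Let $\Pi$ be the orthogonal projector onto the subspace of admissible updates. We call a decomposition **isotropic** with trained fraction $p$ if $\mathbb E\Pi=pI$. We consider three variants from Li et al. (2025), whose frozen factors have i.i.d. centered uniform or Gaussian entries.

| Variant | Update | $1-p$ |
|---|---|---|
| Freezing ($m\times n$, width $r$) | $\tilde UV^\top$ | $1-r/m$ |
| AAD ($m\times n$, width $r$) | $U\tilde V^\top+\tilde UV^\top$ | $(1-r/m)(1-r/n)$ |
| BKD+AAD ($k^2$ blocks, $z\times z$ factors) | $U\otimes\tilde V+\tilde U\otimes V$ in each block | $(1-z^{-2})^2$ |

To verify the last column, let $P_U,P_V$ project onto the column spaces of $\tilde U,\tilde V$. Their laws are invariant under conjugation by signed permutations, so $\mathbb EP_U=\frac rmI$ and $\mathbb EP_V=\frac rnI$. Freezing has $\Pi W=P_UW$, and AAD has $(I-\Pi)W=(I-P_U)W(I-P_V)$. A permutation of entries turns each Kronecker block into AAD with $m=n=z^2$ and $r=1$ (Van Loan & Pitsianis, 1993). Different blocks have independent frozen factors.

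### 3.2. The Source of Instability

Suppose that a client has Hessian $K$ on a few directions containing the current error $e$. To move along them, it must also move along other directions that the random subspace mixes with them. Let $M$ describe the curvature there. Appendix B constructs losses for which the expected local update tends to
$$p\big(pK+(1-p)M+\lambda I\big)^{-1}Ke.\tag{3}$$

A structured decomposition mixes directions only within a row, column or block. Hence $M$ can vary across the layer and need not commute with $K$. The vector in (3) can then make an obtuse angle with $e$. Averaging over clients can cancel the components orthogonal to $e$, leaving a step away from the common minimizer.

## 4. Convergence Analysis

**Notations.** For the constants in the assumptions below, put
$$q=1-p,\qquad\kappa=\frac L\mu,\qquad a=\frac{L+\mu}2,\qquad\ell=\frac\lambda a,\qquad\zeta^2=\frac1N\sum_i\|w_i^*-w^*\|^2.$$
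With $\Theta$ as in (1), define the **stability margin**
$$\delta=\frac{q\,(2-\max\{\Theta,1\})+\ell(2+\ell)}{2(q+\ell)}.\tag{4}$$

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 2.** The subspaces $\mathcal S^t$ are i.i.d., and $\mathbb E\Pi=pI$ with $0<p<1$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\delta>0$ and $0<\eta<2\delta$. Put $\nu=2\delta-\eta$ and $c=p\mu^2/(L+\lambda)^2$. If the clients have a common minimizer, iteration (2) satisfies*
$$\mathbb E\|w^t-w^*\|^2\le(1-\eta\nu c)^t\|w^0-w^*\|^2.$$
*For arbitrary minimizers, it satisfies*
$$\mathbb E\|w^t-w^*\|^2\le\Big(1-\frac{\eta\nu c}4\Big)^t\|w^0-w^*\|^2+\Big(2+\frac{8p}{\nu^2c}\Big)\zeta^2.$$

Call an instance **unstable** if, for every $\eta>0$ and every $w^0$ outside a proper subspace, $\|\mathbb Ew^t\|$ grows exponentially in $t$. Then $\mathbb E\|w^t\|$ does too.

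**Theorem 2.** *Suppose that $\delta<0$, and fix a sufficiently large $N$. In each case below, there are $N$ quadratic losses satisfying Assumption 1, all minimized at $0$, on which (2) is unstable:*

*(a) BKD+AAD with $q=(1-z^{-2})^2$, where $k$ is a sufficiently large multiple of $N$;*

*(b) freezing with $r=pm$ and $n\ge N$, where $m$ is sufficiently large;*

*(c) AAD with $r=pm$, where $m$ and $n/m$ are sufficiently large (its trained fraction tends to $p$).*

*In case (a), for each $\eta\in(0,2]$ there are constants $\varrho>1$ and $c_1>0$, independent of $k$, and a unit vector $w^0$ such that for every $R$,*
$$\Pr\big(\|w^t\|\ge\varrho^t/2\text{ for all }t\le R\big)\ge1-2N^2R\exp(-c_1k^2).$$

**Remark 1.** For $\lambda=0$, the margin is positive exactly when $(1-p)(\kappa+1)^2<8\kappa$. Thus every compression ratio is safe if $\kappa\le3+2\sqrt2$. For large $\kappa$, only a fraction of about $8/\kappa$ of the directions can safely be left untrained.

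**Remark 2.** For $\Theta>2$, the margin changes sign at
$$\lambda^*=\frac{L+\mu}2\Big(\sqrt{1+q(\Theta-2)}-1\Big),$$
which is asymptotic to $qL\sqrt\kappa/4$ as $\kappa\to\infty$. If $\lambda\ge\lambda^*+a$, then $\ell^2>q(\Theta-1)$ and hence $\delta>1/2$. Theorem 1 then covers plain averaging, $\eta=1$.

**Remark 3.** The structure of the decomposition matters. Suppose instead that $\mathcal S$ is uniformly distributed, and consider a quadratic with Hessian $H$ at error $e$. Then $y=QHe$, where $Q=(\Pi H\Pi+\lambda\Pi)^\dagger\succeq\Pi/(L+\lambda)$. The matrix $\mathbb EQ$ commutes with the reflection along each eigenvector of $H$, and hence with $H$. Therefore
$$\langle e,\mathbb Ey\rangle\ge\frac{p\mu}{L+\lambda}\|e\|^2,\qquad\mathbb E\|y\|^2\le p\kappa^2\|e\|^2.$$
With a common minimizer, a small $\eta$ then gives convergence for every $\kappa$.

We now replace the exact local solve by $E$ gradient steps on $(U,V)$, started at zero, with step size $0<\alpha\le1/L$ and $\lambda=0$. Define
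$$\phi(s)=\alpha\sum_{j=0}^{E-1}(1-\alpha s)^j,\qquad\kappa_E=\frac{\phi(\mu)}{\phi(L)}.$$

**Theorem 3.** *Fix $r,E,\alpha,\mu,L$. Consider AAD on an $n\times n$ layer, with frozen entries uniform on $[-\sqrt{3/n},\sqrt{3/n}]$. Consider quadratic losses that satisfy Assumption 1 and are minimized at $0$.*

*(a) If $(\sqrt\kappa-1)(\sqrt{\kappa_E}-1)<2$, there are $\eta,c_2>0$ such that, for all sufficiently large $n$, all $N$ and all such losses,*
$$\mathbb E\|w^t\|^2\le(1-c_2/n)^t\|w^0\|^2.$$

*(b) If $(\sqrt\kappa-1)(\sqrt{\kappa_E}-1)>2$, there is an $N$ such that an unstable instance exists for all sufficiently large $n$.*

**Remark 4.** Changing the scale of the frozen entries only rescales $\alpha$. One local step is always safe, since $\kappa_1=1$. As $E\to\infty$, we have $\kappa_E\to\kappa$, and the boundary returns to $3+2\sqrt2$.

The proofs are given in Appendices A–C.

## 5. Examples

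### 5.1. Four Parameters and Two Clients

Use freezing on a $2\times2$ matrix with rows $w_1,w_2$, with $r=1$, Gaussian $\tilde U=(\tilde u_1,\tilde u_2)^\top$ and $\lambda=0$. The two clients have losses $\frac12w_1^\top K_\pm w_1+\frac12w_2^\top M_\pm w_2$, where
$$K_\pm=\begin{pmatrix}4&\pm5\\\pm5&7\end{pmatrix},\qquad M_\pm=\begin{pmatrix}31&\pm20\\\pm20&13\end{pmatrix}.$$
These matrices are positive definite. We have $K_\pm^{-1}M_\pm=Z_\pm^2$, where $Z_\pm=\left(\begin{smallmatrix}8&\pm5\\\mp5&-3\end{smallmatrix}\right)$ has eigenvalues $(5\pm\sqrt{21})/2>0$.

The first row of a local update is
$$\tilde u_1(\tilde u_1^2K+\tilde u_2^2M)^{-1}(\tilde u_1Kw_1+\tilde u_2Mw_2).$$
The term in $w_2$ has mean zero by symmetry. The ratio $\tau=\tilde u_2/\tilde u_1$ is Cauchy, so $\mathbb E(1+\tau^2s^2)^{-1}=(1+s)^{-1}$ for $s>0$. The expected first row is therefore
$$(I+Z_\pm)^{-1}w_1=\frac17\begin{pmatrix}-2&\mp5\\\pm5&9\end{pmatrix}w_1.$$
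Averaging the two clients gives $\mathbb EW^t_{11}=(1+2\eta/7)^tW^0_{11}$ for every $\eta>0$.

### 5.2. Values of the Boundary

- BKD+AAD with $z=8$ has the compression ratio $1/32$ used by Li et al. (2025). Its boundary for $\lambda=0$ is $\kappa\approx6.09$.
- At $\kappa=100$ and $\lambda=0$, a stability guarantee requires $p>0.92$.
- For $E=2$, $\alpha=1/(2L)$ and $\kappa=200$, the product in Theorem 3 exceeds $2.02$. Two local steps therefore suffice for divergence.

## 6. Related Work

### 6.1. Low-Rank Decomposition in Federated Learning

Frozen random factors appear in the structured updates of Konečný et al. (2016) and in FFA-LoRA (Sun et al., 2024). MUD, BKD and AAD are due to Li et al. (2025). Malinovsky et al. (2024) and He et al. (2026) give sufficient conditions for convergence with resampled random subspaces.

Several failure modes have been reported. Liu (2026) shows that client-specific subspaces can stall. Zhu et al. (2026) observe numerical divergence of a subspace method and attribute it to projected control variates. Peng et al. (2026) note that unequal curvatures distort the aggregate even with a frozen factor. Our instances have a shared subspace, exact aggregation, no control variates and a common minimizer. To our knowledge, neither divergence in this setting nor its boundary was known.

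### 6.2. Local Training and Sketching

On quadratics, uncompressed local training minimizes a surrogate loss (Pathak & Wainwright, 2020; Charles & Konečný, 2021). Wang (2026) gives a sharp trade-off between the bias and conditioning of such surrogates. Theorem 2 shows that under structured compression the mean update need not be the gradient of any convex surrogate.

For one client, a quadratic loss, $\lambda=0$ and $\eta=1$, iteration (2) is sketch-and-project (Gower & Richtárik, 2015). Unstructured sketches act asymptotically as scalar ridge regularization (Dereziński et al., 2020; LeJeune et al., 2024), which corresponds to a scalar $M$ in (3).

Our proofs borrow three ideas. The angle criterion for a product of two positive definite matrices, used in Theorem 3, is classical (Strang, 1962; Gustafson, 1968). Bounding an averaged response through complementary orthogonal fields is in the spirit of Hashin & Shtrikman (1962). Combining two-point gradient inequalities follows Drori & Teboulle (2014).

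## 7. Conclusion

Exact aggregation does not give decomposed updates the stability of FedAvg. With complete local training and no proximal term, the worst-case boundary is $(1-p)(\kappa+1)^2=8\kappa$, and the sign of (4) extends it to every proximal weight. These are worst-case results and do not predict divergence on a particular dataset. We leave open the equality cases, and whether $\eta=1$ with $\lambda=0$ suffices throughout the stable region.

## References

- Charles, Z., Konečný, J. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Dereziński, M., Liang, F., Liao, Z., Mahoney, M. Precise expressions for random projections: Low-rank approximation and randomized Newton. NeurIPS, 2020.
- Drori, Y., Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.*, 2014.
- Gower, R., Richtárik, P. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
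- Gustafson, K. The angle of an operator and positive operator products. *Bull. AMS*, 1968.
- Hashin, Z., Shtrikman, S. A variational approach to the theory of the effective magnetic permeability of multiphase materials. *J. Appl. Phys.*, 1962.
- He, Y., Huang, Z., Geng, J., Yuan, K. FedSLoP: Memory-efficient federated learning with low-rank gradient projection. arXiv:2604.24012, 2026.
- Konečný, J., et al. Federated learning: Strategies for improving communication efficiency. arXiv:1610.05492, 2016.
- LeJeune, D., Patil, P., Javadi, H., Baraniuk, R., Tibshirani, R. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 2024.
- Li, S., et al. The panaceas for improving low-rank decomposition in communication-efficient federated learning. ICML, 2025.
- Li, T., et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- Liu, J. FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection. arXiv:2610.01620, 2026.
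- Malinovsky, G., et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305, 2024.
- McMahan, B., et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- Pathak, R., Wainwright, M. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
- Peng, H., Yu, H., Li, X., Yang, Q. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
- Strang, W. G. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.
- Sun, Y., Li, Z., Li, Y., Ding, B. Improving LoRA in privacy-preserving federated learning. ICLR, 2024.
- Van Loan, C., Pitsianis, N. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
- Wang, M. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
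- Zhu, S., Huang, Z., Xu, Y., Li, P. Subspace optimization for efficient federated learning under heterogeneous data. arXiv:2604.25467, 2026.

## Appendix A. Proof of Theorem 1

### A.1. Problem Formulation

Put $b=(L-\mu)/2$, $a'=qa+\lambda$ and $b'=qb$. Then $a^2-b^2=\mu L$ and $\Theta=qa^2/(\mu L)$. For $\Theta\ge1$, substitution in (4) gives
$$\mu L(\delta-p)=\frac{a(a'^2-b'^2)}{2a'}-\frac{a'b^2}{2a}=\frac{\mu La'^2-a^2b'^2}{2aa'}.\tag{5}$$

Define the quadratic form $D(x,g)=\langle g-\mu x,\,Lx-g\rangle$. Every function $f$ satisfying Assumption 1 obeys
$$D\big(x_1-x_2,\nabla f(x_1)-\nabla f(x_2)\big)\ge0\tag{6}$$
for all $x_1,x_2$ (Nesterov, 2004, Theorem 2.1.12).

In this appendix, a bar denotes expectation over the subspace, and $\operatorname{Var}(y)=\mathbb E\|y-\bar y\|^2$.

### A.2. Lemmas

**Lemma 1.** *If $y\in\mathcal S$ and $h\perp\mathcal S$ are square-integrable random vectors, then $\operatorname{Var}(y)\ge\frac qp\|\bar y\|^2$ and $\operatorname{Var}(h)\ge\frac pq\|\bar h\|^2$.*

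**Proof of Lemma 1.** By Cauchy–Schwarz,
$$\|\bar y\|^2=\mathbb E\langle\Pi\bar y,y\rangle\le\sqrt p\,\|\bar y\|\,(\mathbb E\|y\|^2)^{1/2}.$$
Hence $\mathbb E\|y\|^2\ge\|\bar y\|^2/p$. For $h$, use $I-\Pi$ instead. ∎

**Lemma 2.** *Let $f$ satisfy Assumption 1 with minimizer $0$, and let $y$ solve the local problem in (2) at a fixed point $e$. Then*
$$\langle e,\bar y\rangle\ge\delta\,\mathbb E\|y\|^2,\qquad\mathbb E\|y\|^2\ge c\|e\|^2.$$

**Proof of Lemma 2.** Put $x=e-y$, $g=\nabla f(x)$ and $h=g-\lambda y$. Optimality says that $h\perp\mathcal S$. Strong convexity then gives $\|y\|\le\kappa\|e\|$, so all moments exist. Also,
$$\|\Pi\nabla f(e)\|=\|\Pi(\nabla f(e)-g)+\lambda y\|\le(L+\lambda)\|y\|.$$
Squaring and taking expectations proves the second claim.

For the first claim, we may assume $\Theta\ge1$. Otherwise, decrease $\mu$ and increase $L$ by equal amounts until $\Theta=1$, which preserves Assumption 1, $a$ and $\delta$. The condition $\Theta\ge1$ is equivalent to $qb^2\ge p\mu L$, so $b>0$.

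Let $\sigma=\mathbb ED(x-\bar x,g-\bar g)$. Applying (6) to two independent copies of $x$ shows that $\sigma\ge0$. Applying it to $x$ and $0$ shows that $D(\bar x,\bar g)+\sigma\ge0$, which rearranges to
$$\|\mu L\bar x-a\bar g\|^2\le b^2\|\bar g\|^2+\mu L\sigma.\tag{7}$$

We next bound $\sigma$ from above. Put $\mu'=\mu+\lambda$ and $L'=L+\lambda$. Since $x-\bar x=-(y-\bar y)$, $g=h+\lambda y$ and $\langle y,h\rangle=0$,
$$\sigma=(\mu'+L')\langle\bar y,\bar h\rangle-\mu'L'\operatorname{Var}(y)-\operatorname{Var}(h).$$
Let $u=\bar y/p$ and $s=\operatorname{Var}(y)-pq\|u\|^2$. Then $\mathbb E\|y\|^2=p\|u\|^2+s$, and $s\ge0$ by Lemma 1. Using Lemma 1 for $h$, followed by $\bar h=\bar g-\lambda pu$, gives
$$\begin{aligned}\frac qp(\sigma+\mu'L's)&\le\langle\bar h-q\mu'u,\;qL'u-\bar h\rangle\\&=2a'\langle\bar g,u\rangle-\|\bar g\|^2-(a'^2-b'^2)\|u\|^2.\end{aligned}\tag{8}$$

Therefore
$$\begin{aligned}\mu L\langle\bar x,u\rangle
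&\overset{(a)}\ge a\langle\bar g,u\rangle-\frac a{2a'b^2}\|\mu L\bar x-a\bar g\|^2-\frac{a'b^2}{2a}\|u\|^2\\
&\overset{(b)}\ge\frac a{2a'}\Big[2a'\langle\bar g,u\rangle-\|\bar g\|^2-\frac{\mu L}{b^2}\sigma\Big]-\frac{a'b^2}{2a}\|u\|^2\\
&\overset{(c)}\ge\mu L(\delta-p)\|u\|^2+\frac a{2a'}\Big[\Big(\frac qp-\frac{\mu L}{b^2}\Big)\sigma+\frac qp\mu'L's\Big],\end{aligned}$$
where (a) is Young's inequality, (b) uses (7), and (c) uses (8) and (5).

The coefficient of $\sigma$ is nonnegative, so that term can be dropped. Since $e=\bar x+pu$ and $\mu'L'=\mu L+a^2\ell(2+\ell)$, we obtain
$$\langle e,\bar y\rangle\ge\delta p\|u\|^2+\frac{q+\Theta\ell(2+\ell)}{2(q+\ell)}\,s.$$
The last coefficient is at least $\delta$ because $\Theta\ge1$. ∎

### A.3. Proof of Theorem 1

Condition on $w^t$. Put $e=w^t-w^*$, $d_i=w_i^*-w^*$ and $Y_i=\mathbb E\|y_i^t\|^2$. Apply Lemma 2 at $e-d_i$, and note that $\|\mathbb Ey_i^t\|\le\sqrt{pY_i}$ by Lemma 1. Convexity of the squared norm gives
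$$\mathbb E\|w^{t+1}-w^*\|^2\le\frac1N\sum_i\mathbb E\|e-\eta y_i^t\|^2\le\|e\|^2-\frac\eta N\sum_i\Big(\nu Y_i-2\sqrt{pY_i}\,\|d_i\|\Big).$$

If every $d_i=0$, the right side is at most $(1-\eta\nu c)\|e\|^2$. This proves the first bound and shows that $\eta\nu c\le1$.

In general, use
$$2\sqrt{pY_i}\,\|d_i\|\le\frac{\nu Y_i}2+\frac{2p}\nu\|d_i\|^2,\qquad Y_i\ge c\Big(\frac{\|e\|^2}2-\|d_i\|^2\Big).$$
The right side is then at most $(1-\eta\nu c/4)\|e\|^2+\eta(\nu c/2+2p/\nu)\zeta^2$. Summing the geometric series proves the second bound. ∎

## Appendix B. Proof of Theorem 2

### B.1. Lemmas

Write $\Phi(K,M)=p(pK+qM+\lambda I)^{-1}K$.

**Lemma 3.** *Suppose that $\delta<0$, and let $M=\operatorname{diag}(\mu,L)$. There are a symmetric $2\times2$ matrix $K$ with spectrum in $[\mu,L]$ and a vector $x$ such that $\langle x,\Phi(K,M)x\rangle<0$.*

**Proof of Lemma 3.** Here $\Theta>2$, so (5) applies and gives $\mu a'\le\sqrt{\mu L}\,a'<ab'$. Hence
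$$a'-b'<a'b/a<a'+b'.$$
The matrix $qM+\lambda I$ has eigenvalues $a'\mp b'$. We can therefore choose a unit vector $u$ such that $g=(qM+\lambda I)u$ has norm $a'b/a$. Since $\|g-a'u\|=b'$, identity (5) gives
$$a\langle u,g\rangle-b\|g\|=\frac a{2a'}\big(\|g\|^2+a'^2-b'^2\big)-b\|g\|=\mu L(\delta-p).$$

Choose a reflection $O$ with $Og=-\|g\|u$, and set $K^{-1}=(aI+bO)/(\mu L)$. The eigenvalues of $K$ are $\mu$ and $L$. For $x=pu+K^{-1}g$, we have $\Phi(K,M)x=pu$ and $\langle x,u\rangle=\delta<0$. ∎

**Lemma 4.** *Suppose that the conclusion of Lemma 3 holds. For every sufficiently large $N$, there are pairs $(K_i,M_i)_{i\le N}$ of symmetric $N\times N$ matrices with the following properties:*

- *They are the conjugates of one pair by the $N$ cyclic shifts.*
- *Each $K_i$ has spectrum in $[\mu,L]$, and each $M_i$ is diagonal with entries in $\{\mu,L\}$.*
- *The matrix $A=\frac1N\sum_i\Phi(K_i,M_i)$ is normal, and $A\mathbf1=-\gamma\mathbf1$ for some $\gamma>0$.*

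*The same implication holds with $\Phi(K,M)$ replaced throughout by $\phi(M)K$.*

**Proof of Lemma 4.** After changing coordinate signs, normalizing and perturbing $x$, we may assume $x=(\sqrt{j/N},\sqrt{1-j/N})$ for an integer $0<j<N$. Let the two columns of $J$ be the normalized indicators of the first $j$ and last $N-j$ coordinates. Then $J^\top J=I$ and $Jx=\mathbf1/\sqrt N$.

Let $M_1$ equal $\mu$ on the first $j$ coordinates and $L$ on the others. Set $K_1=M_1+J(K-M)J^\top$. We have $M_1J=JM$ and $K_1J=JK$, while $K_1=M_1$ on the orthogonal complement of the range of $J$. This proves the spectral claim and gives $\Phi(K_1,M_1)J=J\Phi(K,M)$.

The average over cyclic shifts is circulant, hence normal. Its eigenvalue on $\mathbf1$ is $\langle x,\Phi(K,M)x\rangle<0$. The argument for $\phi(M)K$ is identical. ∎

**Lemma 5.** *In cases (a) and (b) of Theorem 2, there is a fixed orthogonal decomposition $\mathbb R^d=\bigoplus_{j=1}^N\mathcal V_j$ into $\Pi$-invariant subspaces, with fixed unit vectors $x_j\in\mathcal V_j$, such that $X=[x_1,\dots,x_N]$ satisfies*
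$$\mathbb E\|X^\top(\Pi-pI)v\|^2\le\epsilon^2\|v\|^2\quad\text{for all }v.$$
*Here $\epsilon^2=N/k^2$ in (a) and $\epsilon^2=3/m$ in (b). In (a), for every $s>0$, we also have*
$$\Pr\big(\|X^\top(\Pi-pI)v\|>s\|v\|\big)\le2N\exp\big(-s^2k^2/(2N)\big).$$

**Proof of Lemma 5.** In (a), divide the blocks into $N$ equal groups $\mathcal V_j$. Choose $x_j$ to have norm $\sqrt N/k$ in each block of group $j$. Then $\langle x_j,(\Pi-pI)v\rangle$ is a sum of independent centered terms. Each is bounded in absolute value by $\sqrt N/k$ times the norm of the corresponding block of $v$. Adding variances proves the first bound. Hoeffding's inequality and a union bound over $j$ prove the second.

In (b), let $\mathcal V_j$ consist of column $j$ for $j<N$, and let $\mathcal V_N$ contain the remaining columns. Let $x_j$ equal $\mathbf1/\sqrt m$ in column $j$ and zero elsewhere. For $P=P_U$ and a column $v\in\mathbb R^m$,
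$$\mathbf1^\top(P-pI)v=\sum_iv_i(P_{ii}-p)+\sum_{i<l}(v_i+v_l)P_{il}.$$

By sign symmetry, the terms of the second sum are centered and uncorrelated with each other and with the first sum. Since $\mathbb EP_{il}^2\le1/(m-1)$, the second sum has variance at most $2\|v\|^2$.

The diagonal entries of $P$ are exchangeable, lie in $[0,1]$ and have constant sum. Their covariance matrix therefore has norm at most $m/(4(m-1))\le1$. The total variance is at most $3\|v\|^2$. Divide by $m$ and sum over the first $N$ columns. ∎

### B.2. Proof of Theorem 2

**Construction.** Consider (a) or (b), with the objects from Lemmas 4 and 5. Let $\hat M_i$ act as the scalar $(M_i)_{jj}$ on $\mathcal V_j$, so that it commutes with $\Pi$. Define
$$H_i=\hat M_i+X(K_i-M_i)X^\top,\qquad f_i(w)=\tfrac12\langle w,H_iw\rangle.$$
The operator $H_i$ acts as $K_i$ on the range of $X$ and as $\hat M_i$ on its orthogonal complement. Thus Assumption 1 holds.

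Let $T_i=(pH_i+q\hat M_i+\lambda I)^{-1}H_i$, so that $\|T_i\|\le\kappa$. By cyclic symmetry,
$$T:=\frac1N\sum_iT_i=\frac1pXAX^\top+\beta(I-XX^\top),\tag{9}$$
where $\beta\in(0,1]$ is the average of $(M_1)_{jj}/((M_1)_{jj}+\lambda)$ over $j$.

At the point $e$, the local update solves $(\Pi H_i\Pi+\lambda I)y_i=\Pi H_ie$ in $\mathcal S$. Since $\hat M_i$ commutes with $\Pi$,
$$(\Pi H_i\Pi+\lambda I)\Pi T_ie=\Pi H_ie+\Pi X(K_i-M_i)X^\top(\Pi-pI)T_ie.$$
The operator on the left is at least $\mu$ on $\mathcal S$, and $\|K_i-M_i\|\le L$. Hence
$$\|y_i-\Pi T_ie\|\le\kappa\,\|X^\top(\Pi-pI)T_ie\|.\tag{10}$$

**Growth of the mean.** Define the linear map $\mathcal Ae=\frac1N\sum_i\mathbb Ey_i$. Independence of the rounds gives $\mathbb Ew^t=(I-\eta\mathcal A)^tw^0$. By (10) and Lemma 5, $\|\mathcal A-pT\|\le\kappa^2\epsilon$.

By (9), $pT$ is normal and has at most $N+1$ distinct eigenvalues, including $-\gamma$. Along the segment from $pT$ to $\mathcal A$, the Bauer–Fike theorem confines the spectrum to discs of radius $\|\mathcal A-pT\|$ around these eigenvalues. By continuity of the spectrum, $\mathcal A$ has an eigenvalue $\theta$ with
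$$|\theta+\gamma|\le(2N+1)\|\mathcal A-pT\|.$$
For small $\epsilon$, we get $\operatorname{Re}\theta\le-\gamma/2$, and hence $|1-\eta\theta|\ge1+\eta\gamma/2$ for every $\eta>0$. Pairing $\mathbb Ew^t$ with a left eigenvector proves instability in (a) and (b).

For (c), use the losses from (b). Let $y_i^F$ be the freezing update for the same $\tilde U$, and put $h_i=H_i(e-y_i^F)-\lambda y_i^F$. This matrix has norm $O(\|e\|)$, is independent of $\tilde V$, and satisfies $P_Uh_i=0$. The AAD update therefore satisfies
$$(\Pi H_i\Pi+\lambda I)(y_i-y_i^F)=\Pi h_i=h_iP_V.$$
It follows that $\mathbb E\|y_i-y_i^F\|^2=O(r/n)\|e\|^2$. Thus $\mathcal A$ changes by $O(\sqrt{m/n})$, and the same eigenvalue argument applies.

**Growth along trajectories.** Consider (a), with $\eta\in(0,2]$ fixed. Call a round starting at $e$ *good* if $\|X^\top(\Pi-pI)T_ie\|\le s\kappa\|e\|$ for all $i$. Conditionally on the past, a round fails to be good with probability at most $2N^2\exp(-s^2k^2/(2N))$.

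Write $\xi=X^\top e$, and mark the next iterate by $+$. Equations (9) and (10), together with $\|I-\eta\beta\Pi\|\le1$, show that a good round satisfies
$$\|\xi^+-(I-\eta A)\xi\|\le Cs\|e\|,\qquad\|e^+\|\le\|e\|+C\|\xi\|+Cs\|e\|,$$
where $C$ is independent of $k$ and $s$.

Choose $\varrho\in(1,1+\eta\gamma)$ and $\omega>0$ such that no eigenvalue of the normal matrix $I-\eta A$ has modulus in $(\varrho-\omega,\varrho+\omega)$. Let $P_+$ and $P_-$ be its spectral projectors for moduli above and below $\varrho$. Put
$$\varepsilon=\min\{1/2,\omega/C\},\qquad\Psi(e)=\|P_+\xi\|-\|P_-\xi\|-\varepsilon\|e\|.$$
In a good round,
$$\Psi(e^+)\ge\varrho\Psi(e)+(\omega-C\varepsilon)\|\xi\|+\big(\varepsilon(\varrho-1)-3Cs\big)\|e\|.$$
Taking $s=\varepsilon(\varrho-1)/(3C)$ gives $\Psi(e^+)\ge\varrho\Psi(e)$. The unit vector $w^0=X\mathbf1/\sqrt N$ has $\Psi(w^0)\ge1/2$, and $\|e\|\ge\Psi(e)$ always holds. A union bound over $R$ rounds completes the proof. ∎

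## Appendix C. Proof of Theorem 3

### C.1. Problem Formulation

Let $\mathcal B(U,V)=U\tilde V^\top+\tilde UV^\top$. Its adjoint is $\mathcal B^*W=(W\tilde V,W^\top\tilde U)$. With $p_0=2r/n$,
$$\|\mathcal B\|^2\le6r,\qquad\mathbb E\mathcal B\mathcal B^*=p_0I.$$

For a client with Hessian $H$, put $\mathcal K=\mathcal B^*H\mathcal B$. Unrolling the $E$ gradient steps at the point $e$ gives $y=QHe$, where $Q=\mathcal B\phi(\mathcal K)\mathcal B^*$. Write $\hat Q=\mathbb EQ/p_0$. The function $\phi$ is positive and nonincreasing on $[\mu,L]$.

For a unit vector $v$, define a probability measure $\mathfrak m_n$ on $[0,6rL]$ by
$$\int\psi\,d\mathfrak m_n=p_0^{-1}\,\mathbb E\langle\mathcal B^*v,\psi(\mathcal K)\mathcal B^*v\rangle.$$
In particular, $\langle v,\hat Qv\rangle=\int\phi\,d\mathfrak m_n$.

### C.2. Lemmas

**Lemma 6.** *For any sequence of Hessians with spectrum in $[\mu,L]$ and any sequence of unit vectors, every weak limit point of $\mathfrak m_n$ as $n\to\infty$ is supported on $[\mu,L]$. Consequently, uniformly in $H$,*
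$$(\phi(L)-o(1))I\preceq\hat Q\preceq(\phi(\mu)+o(1))I.\tag{11}$$

**Proof of Lemma 6.** Fix a polynomial $\psi$, and put $\chi=\psi(\mathcal K)\mathcal B^*v$. We claim that
$$\mathbb E\|(\mathcal B^*\mathcal B-I)\chi\|^2=o(1/n).\tag{12}$$
By linearity and the symmetry between the factors, it suffices to treat $(\chi_1,\chi_2)=\psi(\mathcal K)(v\tilde V,0)$. Its image under $\mathcal B^*\mathcal B-I$ is
$$\big(\chi_1(\tilde V^\top\tilde V-I)+\tilde U\chi_2^\top\tilde V,\quad\chi_2(\tilde U^\top\tilde U-I)+\tilde V\chi_1^\top\tilde U\big).$$

We have $\|\chi_j\|\le C\|v\tilde V\|$ and $\mathbb E\|v\tilde V\|^4=O(n^{-2})$. Both Gram matrices are bounded and tend to $I$ in probability. By Cauchy–Schwarz, the two Gram terms contribute $o(1/n)$.

Replacing $\tilde U$ by $-\tilde U$ conjugates $\mathcal K$ by $\operatorname{diag}(I,-I)$. This fixes $\chi_1$ and negates $\chi_2$. Hence the $r\times r$ matrices $\chi_2^\top\tilde V$ and $\chi_1^\top\tilde U$ are odd in $\tilde U$, and have mean zero given $\tilde V$. On the cube containing $\tilde U$, they are $C\|v\tilde V\|$-Lipschitz in $\tilde U$.

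The Poincaré inequality on a cube of side $h$ bounds the variance of a 1-Lipschitz function by $h^2/\pi^2$. Here $h^2=12/n$. Applied entrywise, it shows that the remaining two terms contribute $O(1/n)\,\mathbb E\|v\tilde V\|^2=O(n^{-2})$. This proves (12).

Since $\mathbb E\|\chi\|^2=O(p_0)$, equation (12) gives $\mathbb E\|\mathcal B\chi\|^2=\mathbb E\|\chi\|^2+o(p_0)$. Moreover, $\mu\|\mathcal B\chi\|^2\le\langle\chi,\mathcal K\chi\rangle\le L\|\mathcal B\chi\|^2$. Every limit point $\mathfrak m$ therefore satisfies
$$\int(s-\mu)\psi(s)^2\,d\mathfrak m(s)\ge0,\qquad\int(L-s)\psi(s)^2\,d\mathfrak m(s)\ge0$$
for all polynomials $\psi$. Weierstrass approximation forces its support into $[\mu,L]$. A sequence violating (11) would have a weakly convergent subsequence contradicting this conclusion. ∎

### C.3. Proof of Theorem 3

The Kantorovich inequality states that a positive definite matrix with condition number $\kappa$ turns any vector through an angle of at most
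$$\vartheta(\kappa)=\arccos\frac{2\sqrt\kappa}{\kappa+1}=2\arctan\sqrt\kappa-\frac\pi2,$$
and that some vector attains this angle. By the angle addition formulas, $\vartheta(\kappa)+\vartheta(\kappa_E)-\pi/2$ has the sign of $(\sqrt\kappa-1)(\sqrt{\kappa_E}-1)-2$.

**Part (a).** By (11), for large $n$ the angle between $\hat Qe$ and $He$ is uniformly smaller than $\pi/2$. Hence there are constants $c',C'>0$, independent of $n$ and $H$, such that
$$\langle e,\mathbb Ey\rangle=p_0\langle\hat Qe,He\rangle\ge c'p_0\|e\|^2,\qquad\mathbb E\|y\|^2\le C'p_0\|e\|^2.$$
The second bound uses the boundedness of $\mathcal B\phi(\mathcal K)$. With $\eta=c'/C'$, convexity of the squared norm gives the contraction factor $1-p_0c'^2/C'$.

**Part (b).** Let $M=\operatorname{diag}(\mu,L)$. Choose $x\in\mathbb R^2$ that $\phi(M)$ turns through $\vartheta(\kappa_E)$. Choose an orthogonal conjugate $K$ of $M$ that turns $x$ through $\vartheta(\kappa)$ in the opposite direction. Then $\langle x,\phi(M)Kx\rangle<0$. Lemma 4 supplies $N$ pairs for which $A=\frac1N\sum_i\phi(M_i)K_i$ has eigenvalue $-\gamma<0$.

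Let $x_j$ be the matrix with a single one at position $(j,j)$, and let $\mathcal X=\operatorname{span}\{x_1,\dots,x_N\}$. Define $H_i$ as follows:

- It acts as $K_i$ on $\mathcal X$.
- For $j\le N<l$, it multiplies entries $(j,l)$ and $(l,j)$ by $(M_i)_{jj}$.
- It multiplies every other entry by $\mu$.

Consider the maps $W\mapsto D_1WD_2$, where $D_1,D_2$ are diagonal sign matrices that agree in their first $N$ entries. These maps commute with $H_i$, and their common fixed space is $\mathcal X$. By sign symmetry of the frozen factors, they also commute with $\hat Q_i$. Hence $\hat Q_i$ preserves $\mathcal X$.

Take $v=x_j$. The matrix $\mathcal B\mathcal B^*v=v\tilde V\tilde V^\top+\tilde U\tilde U^\top v$ is supported on row $j$ and column $j$. Its entries in the leading $N\times N$ corner are $O(1/n)$. Each of its other $2(n-N)$ entries in that row and column has second moment $r/n^2$. Thus
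$$\int s\,d\mathfrak m_n(s)=p_0^{-1}\,\mathbb E\langle\mathcal B\mathcal B^*v,H_i\mathcal B\mathcal B^*v\rangle\longrightarrow(M_i)_{jj}.$$

This limit is an endpoint of $[\mu,L]$. By Lemma 6, $\mathfrak m_n$ converges to the point mass there, so $\langle x_j,\hat Q_ix_j\rangle\to\phi((M_i)_{jj})$. Each of these diagonal limits is an endpoint of the interval in (11), which forces the off-diagonal entries of $\hat Q_i|_{\mathcal X}$ to tend to zero. Hence $\hat Q_i|_{\mathcal X}\to\phi(M_i)$.

The mean update operator $\mathcal A=\frac{p_0}N\sum_i\hat Q_iH_i$ therefore preserves $\mathcal X$, and $p_0^{-1}\mathcal A|_{\mathcal X}\to A$. For large $n$, it has an eigenvalue with negative real part. Instability follows as in Appendix B. ∎
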